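# The Complexity of Finding All Logic Cuts for Processing Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hooker, Yan, Grossmann and Raman introduced logic cuts, which remove dominated 0-1 points from a mixed integer program, and asked for an algorithm that generates inequalities representing all of them. We show that, unless P = NP, no algorithm can do this in the 0-1 variables alone in time polynomial in the size of the model and the number of minimal cuts. This holds for acyclic processing networks with nondegenerate flows and polynomially bounded data. It is NP-hard to distinguish such a network whose local cuts are already complete from one that needs $2^{\Omega(\sqrt p)}$ inequalities, where $p$ is the number of product units. The proof rests on a theorem about polytopes: it is coNP-complete to decide whether a simple polytope, given by inequalities, is flag. In contrast, the minimal cuts of a bounded, nondegenerate, totally unimodular system can be generated in incremental pseudopolynomial time. Our hard instances differ from this case by one equation.

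## 1 Introduction

A fixed-charge model usually allows one to pay for equipment that cannot be used. Hooker, Yan, Grossmann and Raman [6] proposed to exclude such designs by *logic cuts*, which may remove feasible 0-1 points but preserve the optimal value. For processing networks they identified the *premiere cuts*, which say that an installed unit needs an installed supplier for each input and an installed customer for each output. They closed by asking how to generate inequalities for all the logic cuts of a mixed integer program, or at least for all the valid ones.

Enumeration does this in finite time, and some models have exponentially many cuts. What one wants is a method whose effort is in proportion to the answer. If a model has few logic cuts, can we find them quickly and know that we have finished?

There are reasons to expect so. The logic cuts of a network are Horn clauses in the complemented variables, and the prime implicates of a Horn formula can be generated in output-polynomial time [4]. If flows could have either sign, the cuts would come from the circuits of a matroid, which can also be generated efficiently [11]. Each proposed clause can be tested by a linear program. And for a nondegenerate system even the vertices can be listed in output-polynomial time [2].

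We show that the answer is nevertheless no, unless P = NP. We construct acyclic, nondegenerate networks for which it is NP-hard to decide whether the premiere cuts are complete or exponentially many inequalities in the 0-1 variables are needed. The same obstacle arises for valid logic cuts.

The main step is geometric. Logic cuts correspond to the minimal sets of facets of a polytope that have no common point, its *minimal nonfaces*. A simple polytope is *flag* if these are all pairs. We turn a propositional formula into a simple polytope whose minimal nonfaces are pairs, except for those that spell out a way to satisfy the formula. Recognizing flag polytopes is therefore coNP-complete.

The closest earlier result is that of Khachiyan, Boros, Borys, Elbassioni and Gurvich [10], who proved it hard to generate the vertices of an unbounded polyhedron and the minimal infeasible subsystems of a system of inequalities. We follow them in hiding satisfying assignments among a few evident objects. The new difficulty is that every facet of a bounded polytope can take part in a nonface, including the facets added to make it bounded. Babin [3] recently proved it coNP-complete to decide whether a list of characteristic models is complete for a Horn formula. That result concerns arbitrary closure systems, whereas ours must come from a simple polytope. Our reduction also makes no use of the hardness of detecting degeneracy (see [8]). Closely related objects are studied in biology as minimal cut sets [1, 12].

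Section 2 gives a small example, and Section 3 the definitions. Section 4 relates logic cuts to the facets of a polytope. We construct the polytope in Section 5 and apply it to networks in Section 6. Section 7 treats the totally unimodular case, and Section 8 lists some open questions.

## 2 Illustration of a Missing Logic Cut

Suppose a feed unit running at level $Z_0$ sends $Z_0$ tons of each of two chemicals to two distribution nodes. Three product units draw on these nodes in fixed proportions, so that

$$2Z_1+Z_2+Z_3=Z_0,\qquad Z_1+2Z_2+3Z_3=Z_0 .$$

Let $y_j=1$ mean that unit $j$ is installed. The premiere cuts are $y_0\Rightarrow y_1\vee y_2\vee y_3$ and $y_j\Rightarrow y_0$ for $j=1,2,3$.

Subtracting the equations gives $Z_1=Z_2+2Z_3$. So nothing flows if unit 1 is absent, or if units 2 and 3 are both absent. We obtain the logic cuts

$$y_0\Rightarrow y_1,\qquad y_0\Rightarrow y_2\vee y_3 .$$

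Neither follows from the premiere cuts. The completeness statement in the report [6, Lemma 6 and Theorem 1] therefore does not hold for every network allowed by its model. It can fail when streams that were split in fixed proportions meet again. We will see that deciding whether it holds for a given network is coNP-complete.

## 3 Definition of a Complete System

We use the model of [6]. A *processing network* is an acyclic digraph whose nodes are *structural nodes* or *units*, with all sources and sinks being units. Unit $i$ has a level $Z_i\ge0$, and each arc at unit $i$ carries a given positive multiple of $Z_i$. Structural nodes conserve flow. A *flow* is a vector $(q,Z)\ge0$ of arc flows and levels that obeys these rules. The design problem is

$$
\begin{aligned}
\max\quad & cq-dy\\
\text{s.t.}\quad & (q,Z)\text{ is a flow},\\
& Z_i\le M_iy_i,\quad y_i\in\{0,1\}\quad\text{for all } i,
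\end{aligned}\tag{1}
$$

where $d\ge0$ and each $M_i>0$.

A feasible design $y'$ is *dominated* by a design $y\ne y'$ if $y\le y'$ and every flow feasible for $y'$ is feasible for $y$. By [6, Lemma 2], a restriction on $y$ is a *logic cut* exactly when it retains every undominated feasible design. It is *valid* if it retains every feasible design.

A system of linear inequalities in $y$ is *complete* if its 0-1 solutions are exactly the undominated feasible designs. Such a system implies every logic cut. We identify the clause

$$y_i\Rightarrow\bigvee_{j\in S}y_j\qquad(i\notin S)\tag{2}$$

with the inequality $y_i\le\sum_{j\in S}y_j$. A logic cut (2) is *minimal* if no element can be dropped from $S$. It is *premiere* if $S$ is the set of units that reach one particular input of $i$, or are reached from one particular output of $i$, by paths with no intermediate unit.

**Lemma 1** *A design $y$ of (1) is undominated if and only if some flow has $Z_i>0$ exactly when $y_i=1$. The minimal logic cuts form a complete system.*

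*Proof.* If such a flow exists, a small multiple of it is feasible for $y$ and for no smaller design. Conversely, let $y$ be undominated. For each installed unit $i$, some flow feasible for $y$ has $Z_i>0$, since otherwise we could lower $y_i$. The sum of these flows has the required support. (This argument is from [6].)

If $y$ is dominated, some installed unit $i$ has level zero in every flow that vanishes on $S=\{j:y_j=0\}$. Then (2) is a logic cut, and $y$ violates every minimal cut contained in it. □

The restriction to the variables $y$ matters. By Lemma 1 we could describe the undominated designs with a second flow $Z'$ satisfying $y_i\le Z'_i\le M'y_i$ for a large $M'$. But this only restates the network and yields no explicit cuts.

## 4 Characterizing Logic Cuts by Blockers

Consider a network with a feed unit 0 and product units $1,\dots,p$. We say that a nonempty polytope

$$P=\{Z\in\mathbb R^p: BZ=b,\ Z\ge0\}\tag{3}$$

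is its *operating polytope* if the level vectors of its flows are exactly the nonnegative multiples of the vectors $(1,Z)$ with $Z\in P$.

A set $S\subseteq\{1,\dots,p\}$ is a *blocker* if no point of $P$ vanishes on all of $S$. We call $P$ *nondegenerate* if, for every $Z\in P$, the columns of $B$ with $Z_j>0$ span the column space of $B$. Equivalently, the coordinates that vanish at $Z$ are linearly independent functions on the kernel of $B$.

Let $y(S)$ be the design that installs every unit except those in $S$.

**Lemma 2** *If the operating polytope is nondegenerate, the undominated designs are $0$ and the designs $y(S)$ for which $S$ is not a blocker. The minimal logic cuts are the clauses $y_j\Rightarrow y_0$ for $j\ge1$, and the clauses (2) in which $S$ is a minimal blocker.*

*Proof.* Suppose $S$ is not a blocker, and take $Z\in P$ whose zero set $T$ contains $S$. By nondegeneracy, some kernel vector of $B$ is 0 on $S$ and 1 on $T\setminus S$. A small step in this direction gives a point of $P$ with zero set exactly $S$. The first claim now follows from Lemma 1.

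Hence (2) is always a logic cut when $0\in S$. When $0\notin S$, it is a logic cut exactly if $S$ is a blocker. □

We next build a network whose premiere cuts record all blockers of size two.

**Lemma 3** *Let $B$ and $b$ in (3) have positive integer entries, and let $E$ be the set of two-element blockers. Let $\rho$ be a positive integer such that $\rho(Z_i+Z_j)\ge1$ on $P$ for every $\{i,j\}\in E$. Then $P$ is the operating polytope of a network whose premiere cuts are*

$$y_j\Rightarrow y_0\ \ (1\le j\le p),\qquad y_0\Rightarrow y_1\vee\dots\vee y_p,\qquad y_0\Rightarrow y_i\vee y_j\ \ (\{i,j\}\in E).$$

*Its proportions are integers bounded by a polynomial in $p$, $\rho$ and the largest entry of $B$ and $b$.*

*Proof.* Write the first equation of (3) as $gZ=g_0$. Let $e_j<p$ be the number of pairs in $E$ that contain $j$. We place three kinds of structural nodes between the feed and the products.

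- A node for each row $k$ receives $b_kZ_0$ from the feed and sends $B_{kj}Z_j$ to each product $j$.
- A header node receives $(\rho pg_0-|E|)Z_0$ from the feed and sends $\rho(pg_j-e_j)Z_j$ to each product $j$.
- A node for each $\{i,j\}\in E$ receives $Z_0$ from the feed and has an arc from the header. It sends $\rho Z_i$ to $i$ and $\rho Z_j$ to $j$.

The row nodes impose $BZ=bZ_0$. Thus $Z=0$ if $Z_0=0$, and $Z/Z_0\in P$ otherwise. The arc from the header to node $\{i,j\}$ must carry $\rho(Z_i+Z_j)-Z_0$, which is nonnegative. The total outflow of the header is then $\rho p\,gZ-|E|Z_0$, which equals its inflow. So the last two kinds of nodes impose no further condition.

All proportions are positive. For the arc into the header, this holds because the header's outflow is positive at any point of $P$. The premiere cuts can now be read from the arcs. □

## 5 A Simple Polytope for a Formula

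Let $F$ be a formula in conjunctive normal form with $n$ variables and $r\ge3$ nonempty clauses. We assume that every literal occurs exactly twice, and we allow repetitions within a clause. Number the $m=4n$ occurrences $1,\dots,m$, and let $a(o)$ be the clause containing occurrence $o$. Note that $r\le m$.

The idea is to give each clause a coordinate and to require that these coordinates sum to zero. Each occurrence will have a facet on which the coordinate of its clause is positive. One such facet for each clause then forms a nonface. We will arrange that this nonface is minimal exactly when the chosen literals are consistent.

We must also bound the clause coordinates without creating other large minimal nonfaces. For this we use facets on each of which one specified coordinate is positive and another is negative. They come from a flag triangulation of the boundary of the type A root polytope. Such triangulations are classified in [5], but we prove what we need.

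Put $R=10m^3$ and $K=5R$. The clause coordinates $u_1,\dots,u_r$ satisfy

$$u_1+\dots+u_r=0,\tag{4}$$

$$u_i-u_j\le R-ij\qquad(i\ne j).\tag{5}$$

We call (5) the *arc* $(i,j)$, with *tail* $i$ and *head* $j$.

Each variable of $F$ has its own two coordinates $v_1,v_2$. Let $o_1,o_2$ be its positive occurrences and $o'_1,o'_2$ its negative ones. For $\tau=1,2$ we impose

$$
\begin{aligned}
H_{o_\tau}&:\ v_\tau\le K, & L_{o_\tau}&:\ v_\tau\le K+u_{a(o_\tau)}-o_\tau,\\
H_{o'_\tau}&:\ v_\tau\ge -K+u_{a(o'_\tau)}-o'_\tau,\qquad & L_{o'_\tau}&:\ v_\tau\ge -K,
\end{aligned}\tag{6}
$$

and we also impose

$$v_1-v_2\le K,\qquad v_2-v_1\le K.\tag{7}$$

Let $Q$ be the set defined by (4)–(7). It has $p=r(r-1)+10n$ inequalities.

**Lemma 4** *Let $u$ satisfy (4) and (5). Then $|u_k|\le R$ for all $k$. If arc $(i,j)$ is tight, then $u_i\ge9m^2$ and $u_j\le-9m^2$. If arcs $(i,j)$ and $(k,l)$ are both tight, then $(i-k)(j-l)\ge0$.*

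*Proof.* The coordinates sum to zero and differ by at most $R$, which gives the first claim.

If $(i,j)$ is tight, then $u_j\le u_i+m^2-R$. Also $u_k\le u_j+R\le u_i+m^2$ for every $k\ne j$. Summing gives $0\le r(u_i+m^2)-R$, so $u_i\ge9m^2$. The bound on $u_j$ is symmetric.

In particular, no tail of a tight arc is the head of a tight arc. So if $(i,j)$ and $(k,l)$ are tight, then $(i,l)$ and $(k,j)$ are arcs, and

$$2R-ij-kl=(u_i-u_l)+(u_k-u_j)\le 2R-il-kj .$$

This is the last claim. □

**Lemma 5** *Fix $u$ satisfying (4) and (5). For each variable, (6) and (7) define a hexagon. It has one side for each of the four occurrences and one for each inequality (7), in a cyclic order independent of $u$. The sides of two occurrences are adjacent exactly when the occurrences have the same sign.*

*Inequality $H_o$ is tight exactly when the point lies on the side of $o$ and $u_{a(o)}\ge o$. Inequality $L_o$ is tight exactly when the point lies on that side and $u_{a(o)}\le o$.*

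*Proof.* The constraints (6) say that $D_\tau\le v_\tau\le U_\tau$, where

$$U_\tau=K+\min\{0,u_{a(o_\tau)}-o_\tau\},\qquad D_\tau=-K+\max\{0,u_{a(o'_\tau)}-o'_\tau\}.$$

This gives the statements about tightness. By Lemma 4, $U_\tau\in[3R,5R]$ and $D_\tau\in[-5R,-3R]$. Consider the points

$$(U_1,U_2),\ (U_1,U_1-K),\ (D_2+K,D_2),\ (D_1,D_2),\ (D_1,D_1+K),\ (U_2-K,U_2).$$

Each lies on two of the six bounding lines and strictly inside the other four half-planes. They are therefore the vertices of a hexagon. Its sides, in order, belong to $o_1$, the first inequality (7), $o'_2$, $o'_1$, the second inequality (7), and $o_2$. □

We call each of the following pairs of inequalities a *conflict*:

(a) arcs $(i,j)$ and $(k,l)$ with $j=k$, or $i=l$, or $(i-k)(j-l)<0$;

(b) an arc $(i,j)$ together with $L_o$ where $a(o)=i$, or with $H_o$ where $a(o)=j$;

(c) $H_o$ and $L_{o'}$ where $a(o)=a(o')$ and $o'<o$;

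(d) inequalities belonging to distinct, nonadjacent sides of one hexagon.

A set $S$ of inequalities *covers* clause $a$ if it contains some $H_o$ with $a(o)=a$.

**Lemma 6** *All the inequalities in a set $S$ are tight at some point of $Q$ if and only if $S$ contains no conflict and leaves some clause uncovered.*

*Proof.* By Lemmas 4 and 5, the two members of a conflict are never tight together. If $S$ is tight and covers every clause, then every $u_a$ is positive, contrary to (4).

Conversely, suppose $S$ has no conflict and leaves a clause uncovered. It suffices to find $u$ that satisfies (4) and (5), makes the arcs of $S$ tight, and has

$$u_{a(o)}\ge o\ \text{ for } H_o\in S,\qquad u_{a(o)}\le o\ \text{ for } L_o\in S.\tag{8}$$

Indeed, by (d) the set $S$ involves at most two sides of each hexagon, and if two, they are adjacent. We can then choose $(v_1,v_2)$ on those sides and apply Lemma 5.

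Let $\bar u_a$ be the largest $o$ with $a(o)=a$ and $H_o\in S$, or 0 if there is none. Then $0\le\bar u_a\le m$. By (c), the value $u_a=\bar u_a$ meets the requirements (8) for clause $a$.

*Case 1: $S$ contains no arc.* Choose an uncovered clause $a_0$. Put $u_a=\bar u_a$ for $a\ne a_0$, and determine $u_{a_0}$ from (4). Then $-m^2\le u_{a_0}\le0$, so (8) holds. All differences are at most $2m^2\le R-m^2$, so (5) holds.

*Case 2: $S$ contains an arc.* Let $I$ be the set of tails and $J$ the set of heads of the arcs in $S$. By (a), these sets are disjoint, and the arcs of $S$, viewed as points $(i,j)$, lie on a monotone lattice path from $(0,0)$ to $(r,r)$.

The path divides the unit cells of the square $[0,r]^2$ into those below it and those above it. Let $\phi_i$ count the cells below it in the first $i$ columns. Let $\psi_j$ count the cells above it in the first $j$ rows. Every cell of $[0,i]\times[0,j]$ is counted by $\phi_i$ or $\psi_j$, and no other cell is counted if $(i,j)$ is on the path. Hence

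$$\phi_i+\psi_j\ge ij,\quad\text{with equality for the arcs of }S.\tag{9}$$

Also $0\le\phi_i,\psi_j\le m^2$. Now put

$$u_i=\theta-\phi_i\ \ (i\in I),\qquad u_j=\theta-R+\psi_j\ \ (j\in J),\qquad u_a=\bar u_a\ \ (a\notin I\cup J),$$

where $\theta$ is chosen to satisfy (4). Then $\theta$ differs from $R|J|/(|I|+|J|)$ by at most $2m^2$. The fraction $|J|/(|I|+|J|)$ lies between $1/m$ and $1-1/m$, so $8m^2\le\theta\le R-8m^2$. Therefore

$$7m^2\le u_i\le R-8m^2\ \ (i\in I),\qquad -R+8m^2\le u_j\le-7m^2\ \ (j\in J).$$

Together with (b), this gives (8).

For $(k,l)\in I\times J$ we have $u_k-u_l=R-\phi_k-\psi_l$. By (9), these arcs are satisfied, and those in $S$ are tight. For any other arc $(k,l)$, either $u_k\le m$ or $u_l\ge0$. Then $u_k-u_l\le R-8m^2+m<R-kl$. □

**Lemma 7** *At every point of $Q$, the gradients of (4) and of the tight inequalities are linearly independent.*

*Proof.* Write all inequalities in $\le$ form, and suppose a linear combination of these gradients vanishes. Let $\lambda$ be the multiplier of (4).

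In each hexagon the point lies on at most two sides, and their normals are independent. Looking at the $v$-coordinates, we see that the multipliers belonging to each side sum to zero. They therefore vanish, unless the side belongs to an occurrence $o$ with both $H_o$ and $L_o$ tight. In that case $u_{a(o)}=o$, and we say that $o$ *pins* the clause $a(o)$. The two multipliers are then opposite and contribute only to the coordinate $u_{a(o)}$.

A clause is pinned by at most one occurrence, because occurrences have distinct numbers. By Lemma 4, a pinned clause is not an end of a tight arc.

We next show that $\lambda=0$. If some arc is tight, sum the coordinates of the combination over the set of all ends of tight arcs. The arcs cancel, and a positive multiple of $\lambda$ remains. If no arc is tight, take a clause with $u_a\le0$. It is not pinned, so its coordinate in the combination is $\lambda$.

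It follows that the multipliers of the pinning occurrences vanish, and only arcs remain. Suppose some arcs have nonzero multipliers. By Lemma 4 they form a chain in the componentwise order. Let $(i,j)$ be the largest. If the chain contained both $(i,j')$ with $j'<j$ and $(i',j)$ with $i'<i$, these two would be incomparable. Since tails are never heads, $(i,j)$ has an end that belongs to no other arc of the chain. Its multiplier is therefore zero, a contradiction. □

**Theorem 1** *$Q$ is a simple polytope of dimension $r-1+2n$ whose facets are the $p$ inequalities (5)–(7). Its minimal nonfaces are:*

1. *the conflicts;*
2. *the sets $\{H_o:o\in O\}$, where $O$ consists of one occurrence from each clause and contains no two complementary literals.*

*In particular, $Q$ is flag if and only if $F$ is unsatisfiable.*

*Proof.* $Q$ is bounded by Lemmas 4 and 5. By Lemma 6, each inequality is tight somewhere. By Lemma 7, a small step from any point keeps a chosen subset of the tight inequalities tight and makes the others strict. So $Q$ has full dimension in the hyperplane (4), the inequalities define distinct facets, and $Q$ is simple.

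By Lemma 6, a minimal nonface is either a conflict or a minimal conflict-free set that covers every clause. A set of the second kind consists of one inequality $H_o$ for each clause. Two such inequalities conflict exactly when their literals are complementary. These sets exist exactly when $F$ is satisfiable, and they have $r\ge3$ members. □

Satisfiability remains NP-complete when each variable occurs at most three times [16]. After pure literals are eliminated, each literal occurs once or twice, and we can repeat those that occur once. So the formulas of this section form an NP-complete class.

**Corollary 1** *It is coNP-complete to decide whether a simple polytope, given by its inequalities, is flag. Unless P = NP, the minimal nonfaces of such a polytope cannot be listed in time polynomial in the input size and their number.*

*Proof.* A minimal nonface with three or more members can be checked by linear programming, and hardness follows from Theorem 1. An unsatisfiable formula gives fewer than $p^2$ minimal nonfaces. We could therefore run a listing algorithm for the corresponding polynomial time. The formula is unsatisfiable exactly when the algorithm stops in this time and has listed only pairs. □

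By polarity the same statements hold for a simplicial polytope given by its vertices. Its minimal nonfaces give the minimal generators of its Stanley–Reisner ideal.

## 6 Hardness for Processing Networks

To obtain a network, we let the slack of each inequality of $Q$ be the level of a product unit.

**Lemma 8** *The slack vectors of $Q$ form a nondegenerate polytope $P$. It is defined by $Z\ge0$, a totally unimodular system of equations, and one further equation. It also has a description satisfying the hypotheses of Lemma 3 with $\rho=r$. Both descriptions can be computed in polynomial time and have integer data bounded by a polynomial in $m$.*

*Proof.* Write $x=(u,v)$ and add a constant coordinate $x_0=0$. Each inequality has the form $x_k-x_l\le c_e$. Regard it as an edge $e$ from $k$ to $l$ in a digraph. This digraph is connected. Every edge lies on a directed cycle of length two, or on one of the form $v_\tau\to u_{a(o_\tau)}\to u_{a(o'_\tau)}\to v_\tau$.

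Fix a spanning tree, and let $A$ be the signed matrix of its fundamental cycles. This matrix is totally unimodular [14]. A vector $Z$ is the slack vector of some $x$ exactly when $AZ=Ac$. Each $x_k$ is then a signed sum of the numbers $c_e-Z_e$ along a tree path. So (4) becomes one further equation in $Z$, with integer coefficients of absolute value at most $r$. The map from $x$ to $Z$ is an affine bijection between the solution sets of the equations, and Lemma 7 gives nondegeneracy.

Choose a directed cycle through each edge, and let $g$ be the sum of their incidence vectors. Then $1\le g_e\le p$, and $gZ=gc$ follows from $AZ=Ac$. Take this as the first equation, and add $r+1$ times it to each of the others. All coefficients become positive. So do the right-hand sides, because $P$ contains a nonzero point.

Finally, a vertex of $Q$ solves a nonsingular integer system made up of (4) and rows of an incidence matrix. Expanding along (4) shows that the determinant has absolute value at most $r$. Every positive slack at a vertex is therefore at least $1/r$. For a blocker $\{i,j\}$, the minimum of $Z_i+Z_j$ is positive and is attained at a vertex, so it is at least $1/r$. □

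**Theorem 2** *From a formula $F$ one can construct in polynomial time an acyclic processing network with one feed unit and $p$ product units. Its operating polytope is nondegenerate, its proportions are integers bounded by a polynomial in $p$, and the following hold.*

1. *If $F$ is unsatisfiable, the premiere cuts form a complete system, and there are at most $p^3$ minimal logic cuts.*
2. *If $F$ is satisfiable, every complete system of linear inequalities in $y$ has at least $2^{\sqrt p/3-1}$ members.*

*Proof.* We may assume that each literal of $F$ occurs exactly twice and that there are $t\ge4$ occurrences in all. Add $t$ clauses $z\vee z\vee\neg z\vee\neg z$, each with a new variable $z$. This does not affect satisfiability. The new formula has $5t/4$ variables and at most $2t$ clauses, so $p\le9t^2$. Construct its polytope $Q$, and then the network given by Lemmas 8 and 3. The blockers are the nonfaces of $Q$.

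If $F$ is unsatisfiable, all minimal blockers are pairs by Theorem 1. Part 1 then follows from Lemmas 2 and 3.

Suppose $F$ is satisfiable. Fix a satisfying assignment that makes all the new variables true, and fix one true occurrence in each original clause. In each added clause, choose either of the two positive occurrences. This gives a blocker $S_\sigma$ for every $\sigma\in\{1,2\}^t$. The union of all these blockers contains no conflict.

We now use an argument of Jeroslow [7], known as the hiding set bound [9]. Consider the $2^{t-1}$ vectors $\sigma$ with even sum. Any two of the corresponding blockers, $S$ and $S'$, differ in at least two added clauses, say $a$ and $a'$. Move the member of $S$ for clause $a$ into $S'$, and move the member of $S'$ for clause $a'$ into $S$. We obtain sets $T$ and $T'$ with

$$y(S)+y(S')=y(T)+y(T').\tag{10}$$

Neither new set contains a conflict. Moreover, $T$ leaves $a$ uncovered and $T'$ leaves $a'$ uncovered. By Lemmas 6 and 2, the designs $y(T)$ and $y(T')$ are undominated, so they satisfy every inequality of a complete system. By (10), no such inequality cuts off both $y(S)$ and $y(S')$. Since all $2^{t-1}$ designs must be cut off, part 2 follows. □

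**Corollary 2** *It is coNP-complete to decide whether the premiere cuts of a processing network form a complete system.*

*Proof.* Hardness follows from Theorem 2. There are at most $p^2$ distinct premiere cuts, and when $F$ is satisfiable each dominated design $y(S_\sigma)$ satisfies all of them. For any network, incompleteness is certified by a dominated design that satisfies the premiere cuts. By Lemma 1 this can be checked by linear programming. □

**Corollary 3** *Unless P = NP, no algorithm produces a complete system of linear inequalities in $y$ for every processing network in time polynomial in the input size and the number of minimal logic cuts. The same holds with the number of inequalities in a smallest complete system in place of the number of minimal cuts.*

*Proof.* On the networks of Theorem 2, such an algorithm would stop within a fixed polynomial in $p$ when $F$ is unsatisfiable. When $F$ is satisfiable and $p$ is large, it could not write its output in that time. Running it with a time limit would decide satisfiability. □

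It was suggested in [6] that one begin with the valid logic cuts. This does not avoid the difficulty. Add the constraint $Z_0=1$ to our networks, and take the capacities large enough not to restrict $P$. The feasible designs are then the $y(S)$ for which $S$ is not a blocker. All are undominated, so every logic cut is valid. If $F$ is unsatisfiable, the minimal valid clauses are $y_0$ and the clauses $y_i\vee y_j$ for the conflicts. If $F$ is satisfiable, (10) gives the same exponential bound. Corollary 3 therefore holds for the valid logic cuts of these models as well.

## 7 Logic Cuts for Totally Unimodular Systems

We now show that the one further equation in Lemma 8 is essential. Throughout this section,

$$P=\{Z\in\mathbb R^p:AZ=b,\ Z\ge0\}$$

is nonempty, bounded and nondegenerate, $A$ is totally unimodular with $k$ independent rows, and $b$ is integral. An example is a feasible, acyclic, uncapacitated flow problem in which no nonempty proper set of nodes has net supply zero. By Lemma 2, it suffices to generate the minimal blockers.

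Our method is Buchberger's completion procedure. The link between unimodularity and squarefree initial ideals on which it relies is well known [15, Chapter 8]. We give a direct argument in order to bound the running time.

A *state* is a vector of $p$ nonnegative integers. Two states are *equivalent* if they differ by $A^{T}\pi$ for an integral $\pi$. A state $w$ is *clear* if its support is not a blocker, that is, if $\min_{Z\in P}wZ=0$.

**Lemma 9** *Every state $w$ is equivalent to exactly one clear state $w^*$. On $P$, the function $(w-w^*)Z$ has the constant value $\min_{Z\in P}wZ$.*

*Proof.* The dual program $\max\{\pi b:A^T\pi\le w\}$ has an integral optimal vertex $\pi$. Then $w^*=w-A^T\pi$ has the stated properties.

Suppose $w'$ and $w''$ are equivalent and both clear. The functions $w'Z$ and $w''Z$ differ by a constant on $P$, and both have minimum zero. So they vanish at a common point $Z$. Then $w'-w''=A^T\pi'$ vanishes on the support of $Z$. By nondegeneracy, $\pi'=0$. □

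Suppose we have a list of minimal blockers. Write $1_S$ for the incidence vector of $S$. Each listed $S$ gives the rule

$$w\ \longrightarrow\ w-1_S+(1_S)^*\qquad\text{whenever } w\ge1_S .$$

Fix a vertex $Z^0$ of $P$. By Lemma 9, each use of a rule lowers the nonnegative integer $wZ^0$. So after at most $wZ^0$ steps we reach a *reduced* state, to which no rule applies.

Since $P$ is bounded, the polyhedron $\{\pi:A^T\pi\ge\mathbf 1\}$ is nonempty. Let $g=A^T\pi$ for one of its vertices, which is integral. We use the following *test pairs* of equivalent states:

- the positive and negative parts of each row of $A$;
- the states $g$ and $0$;
- for each two listed sets $S$ and $T$, the two results of applying their rules to $1_{S\cup T}$.

**Lemma 10** *Reduce both members of every test pair, using the rules in any order. If some pair ends in two different states, one of their supports contains a minimal blocker that is not listed. Otherwise the list contains all minimal blockers.*

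*Proof.* By Lemma 9, one of two different equivalent states is not clear. If it is reduced, its support is a blocker that contains no listed set. This proves the first claim.

Suppose every pair ends in a common state. A sequence of rules remains applicable when a fixed state is added throughout. Any state to which the rules of $S$ and $T$ both apply is at least $1_{S\cup T}$. So the third kind of test shows that any two single steps from a state can be continued to a common state. Since reduction terminates, Newman's lemma [13] implies that every state has a unique reduced form.

Write $w\approx w'$ if $w$ and $w'$ have the same reduced form. This relation is preserved by adding a state to both sides. It also allows cancellation. If $w+z\approx w'+z$, choose an integer $s\ge0$ with $sg\ge z$ and add $sg-z$ to both sides. Since $g\approx0$, we obtain $w\approx w'$.

Now let $w$ and $w'$ be equivalent. Write $w-w'=\sum_i f_i$, where each $f_i$ is a row of $A$ or its negative. By the first kind of test,

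$$w+\sum_i f_i^-\;=\;w'+\sum_i f_i^+\;\approx\;w'+\sum_i f_i^- ,$$

and so $w\approx w'$.

Finally, let $S$ be any minimal blocker. The state $(1_S)^*$ is clear, hence reduced, and it differs from $1_S$. Since $1_S\approx(1_S)^*$, the state $1_S$ is not reduced. So $S$ contains a listed blocker, and by minimality $S$ is listed. □

**Theorem 3** *Let $P$ be nonempty, bounded and nondegenerate, with $A$ totally unimodular and $b$ integral. Given $\ell$ minimal blockers, one can find another, or determine that there is none, in time polynomial in $p$, $\ell$ and $\max_i|b_i|$.*

*Proof.* The inverse of a basis of $A$ has entries $0,\pm1$. So the entries of $g$ and of each $(1_S)^*$ are at most $k^2+1$, and those of $Z^0$ are at most $k\max_i|b_i|$. There are at most $k+1+\ell^2$ test pairs, and each is reduced in polynomially many steps. If Lemma 10 yields a blocker with no listed subset, at most $p$ linear programs shrink it to a minimal one. □

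By Lemma 8, the polytopes of Theorem 2 are bounded and nondegenerate, have polynomially bounded data, and are defined by a totally unimodular system and one more equation. A single equation thus separates the tractable case of Theorem 3 from the hard case.

## 8 Future Research

Theorem 3 is only pseudopolynomial, and it assumes nondegeneracy. We do not know whether either restriction can be removed, even for ordinary flow networks.

Our hard instances have basis determinants that grow with the number of clauses. It would be interesting to know whether the minimal logic cuts can be generated efficiently when these determinants are bounded by a constant.

Finally, Corollary 2 shows that, unless NP = coNP, no condition with short certificates can characterize the networks for which premiere cuts are complete. Sufficient conditions are still possible, and it would be useful to find ones that cover the flowsheets met in practice.

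## References

[1] V. Acuña, F. Chierichetti, V. Lacroix, A. Marchetti-Spaccamela, M.-F. Sagot, and L. Stougie. Modes and cuts in metabolic networks: Complexity and algorithms. *BioSystems*, 95:51–60, 2009.

[2] D. Avis and K. Fukuda. A pivoting algorithm for convex hulls and vertex enumeration of arrangements and polyhedra. *Discrete and Computational Geometry*, 8:295–313, 1992.

[3] M. Babin. Completeness of canonical closure representations is coNP-complete. arXiv:2607.18534, 2026.

[4] E. Boros, Y. Crama, and P.L. Hammer. Polynomial-time inference of all valid implications for Horn and related formulae. *Annals of Mathematics and Artificial Intelligence*, 1:21–32, 1990.

[5] R. Ehrenborg, G. Hetyei, and M. Readdy. Classification of uniform flag triangulations of the boundary of the full root polytope of type A. *Acta Mathematica Hungarica*, 163:462–511, 2021.

[6] J.N. Hooker, H. Yan, I.E. Grossmann, and R. Raman. Logic cuts for processing networks with fixed charges. Report EDRC 06-127-92, Carnegie Mellon University, 1992.

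[7] R.G. Jeroslow. On defining sets of vertices of the hypercube by linear inequalities. *Discrete Mathematics*, 11:119–124, 1975.

[8] V. Kaibel and M.E. Pfetsch. Some algorithmic problems in polytope theory. arXiv:math/0202204, 2002.

[9] V. Kaibel and S. Weltge. Lower bounds on the sizes of integer programs without additional variables. *Mathematical Programming*, 154:407–425, 2015.

[10] L. Khachiyan, E. Boros, K. Borys, K. Elbassioni, and V. Gurvich. Generating all vertices of a polyhedron is hard. *Discrete and Computational Geometry*, 39:174–190, 2008.

[11] L. Khachiyan, E. Boros, K. Elbassioni, V. Gurvich, and K. Makino. On the complexity of some enumeration problems for matroids. *SIAM Journal on Discrete Mathematics*, 19:966–984, 2005.

[12] S. Klamt and E.D. Gilles. Minimal cut sets in biochemical reaction networks. *Bioinformatics*, 20:226–234, 2004.

[13] M.H.A. Newman. On theories with a combinatorial definition of "equivalence." *Annals of Mathematics*, 43:223–243, 1942.

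[14] A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

[15] B. Sturmfels. *Gröbner Bases and Convex Polytopes*. American Mathematical Society, 1996.

[16] C.A. Tovey. A simplified NP-complete satisfiability problem. *Discrete Applied Mathematics*, 8:85–89, 1984.
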